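# Optimal Clifford decoders for doped quantum scramblers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information scrambled by an unknown $n$-qubit Clifford circuit doped with $t$ $T$ gates can be retrieved by a Clifford decoder. Leone, Oliviero, Lloyd and Hamma learn such a decoder with $\mathrm{poly}(n,2^t)$ resources. It recovers $|A|$ qubits from $|D|$ output qubits as long as $t<2(|D|-|A|)$. We show that the true threshold of their protocol is $t=2(|D|-|A|)/\gamma$, where $\gamma=\log_2\sec^2(\pi/8)=0.228\ldots$. We give an algorithm that reads only $D$ and reaches this threshold, in time $\mathrm{poly}(n,2^t)$ for random circuits. It keeps working beyond $t=2n$. We also prove that, throughout the range of the earlier theorem, no Clifford decoder does better on a random circuit. Without postselection we reach $t\approx 3.33(|D|-|A|)$. Finally, the earlier fidelity can be obtained without postselection in time polynomial in $n$ alone.

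## I. Introduction

A scrambler hides a small quantum message in the correlations among many qubits. Hayden and Preskill showed that an observer who is entangled with the rest of the input needs only a few output qubits to get the message back [3]. Yoshida and Kitaev gave an explicit procedure, which runs a conjugate copy of the scrambler [4].

Leone, Oliviero, Lloyd and Hamma found that this copy can be much simpler than the original [1,2]. For a Clifford circuit doped with $T$ gates, a Clifford operator is enough, and it can be learned by querying the scrambler. Their construction pays for each $T$ gate with half an additional output qubit, and they argued that Clifford decoding ends with the onset of chaos, by $t=2n$ at the latest. Is that price necessary? Where does Clifford decoding really stop? Here we determine the exact price and show how to learn a decoder that pays no more.

Section II summarizes the results and Sec. III discusses earlier work. Section IV defines the protocol and states the theorems. Section V presents the learning algorithms. The subroutines and the proofs of Theorems 1 and 2 are in the appendices.

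## II. Overview of the problem and results

The scrambler $U_t$ maps $n$ qubits $AB$ to $n$ qubits $CD$. The message enters through $A$, and only $D$ can be read. Logarithms are in base two, and we set
$$\Delta:=2|D|-2|A|.$$
The main theorem of Ref. [1] learns, with $\mathrm{poly}(n,2^t)$ resources and probability at least $1-2^{t-2|C|}$, a Clifford decoder $V$ with postselected fidelity
$$\mathcal F_V\gtrsim\frac1{1+2^{\,t-\Delta}}. \tag{1}$$
Each $T$ gate thus uses one bit of the budget $\Delta$.

Our results involve the min-entropy, the Shannon entropy and the collision entropy of the distribution $(\cos^2\frac\pi8,\sin^2\frac\pi8)$. These are, respectively,
$$\gamma=0.2284\ldots,\qquad \gamma_1=0.6008\ldots,\qquad \gamma_2=\log\tfrac43=0.4150\ldots$$
Theorem 1 replaces Eq. (1) by
$$\mathbb E\,\mathcal F_V\ge\frac1{1+2^{\gamma t-\Delta}}, \tag{2}$$
with no condition on $|C|$. With $|D|=n/2$ and a short message, for example, the tolerated doping rises from $n$ to $4.37n$. Theorem 2 shows that $\gamma$ cannot be lowered, even by an observer who knows the circuit. Theorem 3 removes the exponential cost of reaching Eq. (1).

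| Result | Bits per $T$ gate | Postselection | Learning time |
|---|---|---|---|
| Ref. [1] | $1$ | yes | $\mathrm{poly}(n,2^t)$ |
| Theorem 1(a) | $0.228$, optimal | yes | $\mathrm{poly}(n,2^t)$, random circuits |
| Theorem 1(b) | $0.601$ | no | $\mathrm{poly}(n,2^t)$, random circuits |
| Theorem 3 | $1$ | no | $\mathrm{poly}(n)$ |

## III. Review of previous results

To our knowledge, Eq. (1) is the best guarantee so far for Clifford decoders of doped scramblers. For $t=0$, Yoshida replaced postselection by a Pauli correction [5], and we use the same device. Bozanic *et al.* recently bounded the complexity of non-Clifford decoders for a given low-magic state [6].

The learning of doped circuits has advanced considerably. Stabilizer groups can be found in polynomial time by Bell and Bell difference sampling [7–9]. Gu, Oliviero and Leone used this to distill entanglement from unknown doped states [10]. Theorem 3 adapts this approach, in particular the sampling argument of Ref. [8], to the case where $C$ is lost.

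Aguilar, Jerbi, Eisert and Bittel learn a doped circuit in polynomial time when its rotation axes are linearly independent [11]; see also Haug [12]. Their algorithm measures all $n$ outputs, and independence forces $t\le2n$. Agnostic learners for Clifford unitaries [13] also measure all outputs. The algorithm of Theorem 1 is slower than that of Ref. [11], but it reads only $D$ and is not limited to $t\le 2n$.

Several of our tools have precedents.

- The constant $\gamma$ is the stabilizer extent exponent, and the random rounding of $T$ gates to Clifford gates comes from classical simulation [14].
- Turkeshi and Sierant found a threshold for postselected recovery from coherent errors [15]. Their decoder is fixed to be the inverse of the encoder, whereas Theorem 2 must control all decoders at once.
- We locate Pauli coefficients by a Goldreich–Levin search [16], using two-copy inputs and a finite-resolution argument as in Ref. [1].
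- Tracking powers of $\sqrt2$ in denominators is a technique of exact synthesis, where it underlies a heuristic for the $T$-count [17]. Theorem 4 gives a rigorous version for random circuits.
- Lemma 5 was suggested by Samorodnitsky's comparison of weight enumerators with random erasures [18]. We prove it directly.

## IV. Retrieving information from a doped scrambler

### A. Scramblers and queries

We identify Pauli strings with $\mathbb P=\mathbb F_2^{2n}$. The Hermitian operator with label $x$ is $P_x$, and $P_xP_z=(-1)^{[x,z]}P_zP_x$. The strings supported on a subsystem $D$ form the subspace $\mathbb P(D)$, and $x_D$ is the restriction of $x$ to $D$. A Clifford operator acts on labels by $VP_xV^\dagger=\pm P_{Vx}$.

By Witt's theorem, an injective linear map on a subspace of $\mathbb P$ that preserves $[\cdot,\cdot]$ is induced by a Clifford operator. The signs on a basis can be prescribed, and the operator is found by Gaussian elimination.

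A *$t$-doped circuit* is a product $K_0TK_1\cdots TK_t$, where the $K_j$ are Clifford and $T$ acts on the first qubit. Let $T_p=e^{i\pi P_p/8}$. Moving the Clifford gates to the right gives, up to a phase,
$$U_t=T_{p_1}^{\pm1}\cdots T_{p_t}^{\pm1}V_0 \tag{3}$$
with $V_0$ Clifford. We call the $p_j$ the *axes*.

**Definition 1.** A *$t$-doped scrambler* is $U_t=U'K$. Here $U'$ is any $t$-doped circuit, and $K$ is an independent random Clifford operator such that $Ka$ is uniform on $\mathbb P\setminus\{0\}$ for each nonzero $a\in\mathbb P(A)$. The scrambler is *fully random* if $K_0,\dots,K_t$ are independent and uniform.

This is how we make the scrambling hypothesis of Ref. [1] precise. For a fully random circuit, the partial products $K_0\cdots K_j$ are independent and uniform. Hence the axes are independent uniform nonzero strings, and $V_0$ is uniform and independent of them.

A *query* applies the scrambler to $n$ qubits supplied by the learner and returns only $D$. The learner knows $t$ and has no access to the inverse or the conjugate of $U_t$.

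### B. The recovery protocol

The protocol of Refs. [1,4] starts from EPR pairs on $RA$, $BB'$ and $A'R'$. The scrambler $U$ acts on $AB$. The observer applies $V^*$ to $A'B'$, obtaining $C'D'$, and measures $DD'$ in the Bell basis. Call the outcome $y\in\mathbb P(D)$.

The *postselected fidelity* $\mathcal F_V$ is the overlap of $RR'$ with the EPR pair, conditioned on $y=0$. We set it to zero if $y=0$ never occurs. This is the figure of merit of Ref. [1].

The observer may instead accept every outcome and apply $P_{g(y)}$ to $R'$, for some rule $g:\mathbb P(D)\to\mathbb P(A)$. We denote the resulting overlap by $\mathcal F_{V,g}$.

Expand $UV^\dagger=\sum_e\alpha_eP_e$, and define a distribution on $\mathbb P(D)$ by $q(y)=\sum_{e:\,e_D=y}|\alpha_e|^2$. For $x\in\mathbb P(D)$, its Fourier transform is
$$\hat q(x)=\sum_y(-1)^{[x,y]}q(y)=2^{-n}\operatorname{tr}(U^\dagger P_xU\,V^\dagger P_xV). \tag{4}$$

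**Lemma 1.** Let $a$ be uniform in $\mathbb P(A)$, let $u\sim q$ be independent of it, and put $y=u+(Va)_D$. Then $y$ is distributed as the measurement outcome, and $\mathcal F_{V,g}=\Pr[g(y)=a]$. Moreover, with $X_V=\mathbb P(D)\cap V\mathbb P(B)$,
$$\mathcal F_V=\frac{q(0)}{\sum_{a\in\mathbb P(A)}q((Va)_D)}=4^{-|A|}\,\frac{\sum_{x\in\mathbb P(D)}\hat q(x)}{\sum_{x\in X_V}\hat q(x)}. \tag{5}$$

*Proof.* Write $|O\rangle=(O\otimes1)|\mathrm{EPR}\rangle$. The pairs on $RA$ and $A'R'$ together equal $2^{-|A|}\sum_a\pm|P_a\rangle_{RR'}|P_a\rangle_{AA'}$. The state before the measurement is therefore
$$2^{-|A|}\sum_a\pm|P_a\rangle_{RR'}|UP_aV^\dagger\rangle=2^{-|A|}\sum_{a,e}\pm\alpha_e|P_a\rangle_{RR'}|P_eP_{Va}\rangle .$$
So $(a,y)$ is distributed as the outcomes of Bell measurements on $RR'$ and $DD'$. This gives $\mathcal F_{V,g}=\Pr[g(y)=a]$ and $\mathcal F_V=\Pr[a=0\mid y=0]$. The last expression in Eq. (5) follows by Fourier inversion, because $X_V$ consists of the $x\in\mathbb P(D)$ that commute with every $Va$. ∎

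### C. Main result

> **Main claim.** A $T$ gate costs the best Clifford decoder $\gamma$ bits of the budget $\Delta$, and a decoder with this cost can be learned by reading $D$ only.

*Remark M1.* The decoder of Ref. [1] uses only the strings that $U_t$ maps exactly to strings, so each $T$ gate erases a parity check. But $T_p=\cos\frac\pi8+i\sin\frac\pi8\,P_p$ is a rather weak error. Our decoder keeps all the checks and pays only for the entropy of that error.

*Remark M2.* A converse must handle $2^{\Theta(n^2)}$ decoders. It must also exclude cancellations that make the denominator of Eq. (5) small. We do both by showing that every decoder selects a subcode of a single random code.

**Theorem 1 (Learning the decoder).** Let $U_t$ be a $t$-doped scrambler with $t\ge1$, and let $\epsilon,\delta\in(0,1)$. There is an algorithm that makes $\mathrm{poly}(n,2^t,1/\delta)$ queries and succeeds with probability at least $1-\delta$. Conditioned on success, it returns the following.

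(a) A Clifford operator $V$ with
$$\mathbb E\,[1/\mathcal F_V]\le1+2^{\gamma t-\Delta},$$
which implies Eq. (2). The outcome $y=0$ has probability at least $2^{-2|A|-\gamma t}$.

(b) A Clifford operator $V'$ and a rule $g$, computable in time $\mathrm{poly}(n,2^t)$, with
$$\mathbb E\,\mathcal F_{V',g}\ge1-\epsilon-2^{\gamma_1t+2\sqrt{t\log(1/\epsilon)}-\Delta}.$$

If $U_t$ is fully random, the running time is $\mathrm{poly}(n,2^t,1/\delta)$, except with probability at most $2\delta+t^44^{-|D|}$.

**Theorem 2 (Optimality).** Let $U_t$ be fully random, with $t\ge4$. With probability at least $1-2^{t-2|C|}-10\cdot2^{-t/7}$, every Clifford operator $V$ and every rule $g$ satisfy
$$\mathcal F_V\le(1+6\cdot2^{-\sqrt t})\,4^{-|A|}+2^{\Delta-\gamma t+44\sqrt t}, \tag{6}$$
$$\mathcal F_{V,g}\le4^{-|A|}+2^{-|A|-\sqrt t/2}+2^{(\Delta-\gamma_2t+43\sqrt t)/2}. \tag{7}$$

The value $4^{-|A|}$ is the fidelity obtained without looking at $D$.

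**Corollary 1 (Sharp threshold).** Let $U_t$ be fully random, with $t\to\infty$ and $2|C|-t\to\infty$. With probability tending to one,
$$\log\max_V\mathcal F_V=-\min\{2|A|,\ \max(0,\gamma t-\Delta)\}+O(\sqrt t).$$
Fix $\eta>0$. If $\gamma t\le(1-\eta)\Delta$, then $\max_V\mathcal F_V\to1$ in probability. If $\gamma t\ge(1+\eta)\Delta$, then $\max_V\mathcal F_V-4^{-|A|}\to0$ in probability.

For the third theorem, let $U$ be any unitary. Let $G$ be the space of $x\in\mathbb P(D)$ for which $U^\dagger P_xU=\pm P_{\varphi(x)}$ is a string, and put
$$N_U=\{a\in\mathbb P(A):[a,\varphi(x)]=0\text{ for all }x\in G\}.$$
The truncated out-of-time-order correlator of Ref. [1] is the average of $(-1)^{[a,\varphi(x)]}$, which is $4^{-|A|}|N_U|$. The exact fidelity in their main theorem is therefore $1/|N_U|$.

**Theorem 3 (Polynomial time).** Let $U$ be any unitary, and let $0<\epsilon\le1/4$. There is an algorithm that makes $O((n+\log\frac1\delta)/\epsilon)$ queries and runs in time $\mathrm{poly}(n,1/\epsilon,\log\frac1\delta)$. With probability at least $1-\delta$, it returns a Clifford operator $V$ and a linear rule $g$ with
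$$\mathcal F_{V,g}\ge\frac{1-\epsilon}{|N_U|}.$$
For a $t$-doped scrambler, $\mathbb E|N_U|\le1+2^{t-\Delta}$.

*Remark T1.* Theorem 1(a) does not gain by postselecting more severely. The decoder of Ref. [1] has $q(0)=|G|4^{-|D|}$, which is typically $2^{-t}$ in its working range. Ours has $q(0)\ge2^{-\gamma t}$.

*Remark T2.* There is no barrier at $t=2n$, even without postselection. For $|D|=2n/3$ and a short message, Theorem 1(b) reaches $t=2.21n$.

*Remark T3.* Theorem 1 allows $C$ to be empty. In that case Eq. (5) reads $|\operatorname{tr}UV^\dagger|^2/\sum_a|\operatorname{tr}UP_aV^\dagger|^2$. This can be far larger than the gate fidelity with which it is identified in Remark T4 of Ref. [1].

*Remark T4.* Since $g$ is linear in Theorem 3, the measurement and correction can be done coherently. The whole recovery is then one Clifford circuit.

## V. The peeling algorithm

### A. Technical preliminaries

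The transfer matrix $M(x,z)=2^{-n}\operatorname{tr}(P_zU^\dagger P_xU)$ of a unitary $U$ is real and orthogonal. We call $M(x,\cdot)$ the *row* of $x$.

Conjugation by $T_p^{\pm1}$ fixes $P_x$ if $[x,p]=0$. Otherwise it gives $(P_x\pm P_{x+p})/\sqrt2$. To follow this branching through Eq. (3), define a *path* to be a pair $s=(x,b)\in\mathbb P\oplus\mathbb F_2^t$, and set
$$x_j(s)=x+\sum_{i\le j}b_ip_i,\qquad c_j(s)=[x_{j-1}(s),p_j],\qquad\pi_j(s)=(c_j(s),b_j).$$
All of these maps are linear in $s$. A path is *allowed* if no $\pi_j(s)$ equals $(0,1)$. Its *weight* $w(s)$ is the number of $j$ with $c_j(s)=1$. Then
$$M(x,z)=\sum_{\substack{s=(x,b)\text{ allowed}\\x_t(s)=V_0z}}\pm\,2^{-w(s)/2}. \tag{8}$$
In particular, a row has at most $2^t$ nonzero entries. For two paths $s$ and $s'$, expanding $[x_j(s),x_j(s')]$ one step at a time gives
$$[x_t(s),x_t(s')]=[x,x']+\sum_j\big(c_j(s)b_j'+b_jc_j(s')\big). \tag{9}$$

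### B. The structure of random doped circuits: the peeling theorem

We now show that the entries of $M$ with the largest denominators reveal a rotation that can be removed from the circuit. A small nonempty subsystem $D_0\subseteq D$ is enough for this.

**Definition 2.** A nonzero $\lambda\in\mathbb F_2^t$ is *bad* if $(\sum_i\lambda_ip_i)_{D_0}=0$ and $[p_k,\sum_{i>k}\lambda_ip_i]=1$ for at most two indices $k$. The axes are *generic* if there is no bad vector.

The *level* of a nonzero $\mu\in\mathbb Z[1/\sqrt2]$ is the least integer $\ell$ with $2^{\ell/2}\mu\in\mathbb Z[\sqrt2]$. For $i=0,1$, let $\Lambda_i$ be the set of $(x,z)\in\mathbb P(D_0)\times\mathbb P$ for which $M(x,z)$ has level $t-i$. We say that $v\in\mathbb P$ *passes the test* if:

1. $\Lambda_0+(0,v)=\Lambda_0$;
2. $[z,v]=1$ for all $(x,z)\in\Lambda_0$;
3. $[z,v]=0$ for exactly $|\Lambda_0|/2$ points $(x,z)\in\Lambda_1$.

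**Theorem 4 (Peeling theorem).** Suppose that the axes in Eq. (3) are generic.

(i) A string $v$ passes the test if and only if $V_0v=p_j$ for an axis $p_j$ that commutes with every $p_i$, $i>j$. In particular, $V_0^{-1}p_t$ passes.

(ii) In that case $U_tT_v$ has the form (3) with the $t-1$ axes $(p_i)_{i\ne j}$, and these are generic.

Moreover, the axes of a fully random circuit are generic with probability at least $1-t^44^{-|D_0|}$.

*Proof.* We consider paths that start in $\mathbb P(D_0)$. Genericity has two consequences.

First, for each $j$ the linear forms $c_1,\dots,c_t,b_j$ are independent. Indeed,
$$\sum_i\lambda_ic_i(x,b)=\Big[x,\sum_i\lambda_ip_i\Big]+\sum_kb_k\Big[p_k,\sum_{i>k}\lambda_ip_i\Big],$$
so a dependence would give a bad vector. Hence there are $4^{|D_0|}$ paths of weight $t$. They are all allowed, and they form a coset of the kernel of $c=(c_1,\dots,c_t)$. The allowed paths of weight $t-1$ fall into $t$ classes of size $4^{|D_0|}/2$, where class $j$ has $c_j=b_j=0$.

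Second, distinct paths of weight at least $t-1$ have distinct pairs $(x,x_t)$. Otherwise their difference is $(0,\lambda)$ with $\lambda\ne0$ and $\sum_i\lambda_ip_i=0$. Then
$$c_k(0,\lambda)=\Big[p_k,\sum_{i<k}\lambda_ip_i\Big]=\Big[p_k,\sum_{i>k}\lambda_ip_i\Big]$$
is nonzero for at most two $k$, so $\lambda$ is bad.

A term of Eq. (8) has level $w(s)$. The level of a sum is at most the highest level of its terms, with equality if only one term has that level. So $s\mapsto(x,V_0^{-1}x_t(s))$ is a bijection from the allowed paths of weight $t-i$ onto $\Lambda_i$.

Condition 1 therefore holds exactly when $V_0v=\sum_j\beta_jp_j$ for some $\beta$ with $c(0,\beta)=0$. By Eq. (9), the point $(x,z)$ that comes from a path $s$ then has $[z,v]=\sum_j\beta_jc_j(s)$. Condition 2 says that the Hamming weight $|\beta|$ is odd. Given this, class $j$ has $[z,v]=0$ exactly when $\beta_j=1$, so condition 3 says that $|\beta|=1$. If $\beta$ is the $j$th unit vector, $c(0,\beta)=0$ means that $p_j$ commutes with all later axes. This proves (i).

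For (ii), move $T_{p_j}^{\pm1}$ past the later rotations. The operator $T_{p_j}^{\pm1}V_0T_v$ equals $V_0$ or $V_0T_v^2$, and both are Clifford. A bad vector for the remaining axes, extended by $\lambda_j=0$, would be bad for the original ones, because $[p_j,\sum_{i>j}\lambda_ip_i]=0$.

For the last claim, let the axes be uniform on all of $\mathbb P$. Generic axes are nonzero, so conditioning on nonzero axes can only raise the probability of genericity.

Suppose a bad vector exists, and take one of minimal support, with first and last indices $f\le\ell$. The sums $z_k=\sum_{i>k}\lambda_ip_i$ are nonzero for $f<k<\ell$. Otherwise the part of $\lambda$ beyond $k$ would be a smaller bad vector.

Now fix $\lambda$, let $L=\max(\ell-f-1,0)$, and reveal $p_\ell,\dots,p_f$ in this order. While $z_k\ne0$, the bit $[p_k,z_k]$ is uniform. At most $t^2$ patterns of these $L$ bits have two or fewer ones. Finally, $p_f$ makes the total sum vanish on $D_0$ with probability $4^{-|D_0|}$. So $\lambda$ is a minimal bad vector with probability at most $t^22^{-L}4^{-|D_0|}$. There are $2^L$ vectors for each of at most $t^2$ pairs $(f,\ell)$, and a union bound finishes the proof. ∎

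### C. The learning algorithm

*Subroutines.* The algorithm calls *Row learning* (Lemma 2) and *Clifford rounding* (Lemma 3), both given in Appendix A. We take $|D_0|=\min\{|D|,\lceil\log_4(t^4/\delta)\rceil\}$.

---

**Input:** $t,\epsilon,\delta$ and queries to $U_t$.  
**Output:** a Clifford decoder.

1. Draw a uniform Clifford operator $K'$, and set $\tilde U=U_tK'$.
2. Learn the rows of $\tilde U$ for all $x\in\mathbb P(D_0)$ and for a basis of $\mathbb P(D)$, with total failure probability at most $\delta$.
3. For $k=1,\dots,t$, find a string $v_k$ that passes the test for $\tilde UT_{v_1}\cdots T_{v_{k-1}}$, regarded as having $t-k+1$ rotations. Update the stored rows by conjugating with $T_{v_k}$.
4. If the basis rows are now signed strings, extend them to a Clifford operator $V_1$, and set $U''=V_1T_{v_t}^{-1}\cdots T_{v_1}^{-1}$. If they are not, or if step 3 got stuck, search exhaustively for a $t$-doped circuit $U''$ with the basis rows found in step 2.
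5. Apply Clifford rounding to $U''$, obtaining $\tilde V$. Return $\tilde VK'^\dagger$.

---

Only step 2 makes queries. The candidates in step 3 are the differences between one fixed point of $\Lambda_0$ and the others, so that step takes time $\mathrm{poly}(n,2^t,1/\delta)$.

### D. Decoder generation in polynomial time

*Proof of Theorem 3.* One query on half of an EPR state prepares a state $\tau$ of $D$ and $n$ reference qubits. For $h=(x,z)\in\mathbb P(D)\oplus\mathbb P$, the observable $P_x\otimes P_z^T$ has mean $M(h)$ in $\tau$.

*Finding the checks.* Measure $\tau\otimes\tau$ in the Bell basis twice and add the outcomes. The sum $v$ satisfies $\mathbb E(-1)^{[h,v]}=M(h)^4$. Let $H$ be the space of $h$ that commute with all samples so far. It always contains $(x,\varphi(x))$ for $x\in G$.

A new sample leaves $H$ unchanged with probability $\mathbb E_{h\in H}M(h)^4$. This probability cannot decrease as $H$ shrinks, and $H$ shrinks at most $4n$ times. By a Chernoff bound, $O((n+\log\frac1\delta)/\epsilon)$ samples ensure, with probability at least $1-\delta/2$, that
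$$\mathbb E_{h\in H}M(h)^2\ge\mathbb E_{h\in H}M(h)^4\ge1-\epsilon. \tag{10}$$

The elements of $H$ then commute. Suppose that $h_1,h_2\in H$ did not. Then $H$ splits into quadruples $h'+\{0,h_1,h_2,h_1+h_2\}$, with $h'$ commuting with both. The last three members anticommute pairwise, so their squared means sum to at most one. The left side of Eq. (10) would be at most $1/2$.

That left side is the collision probability of a joint measurement of $H$ on $\tau$. So one outcome has probability at least $1-\epsilon$. A majority vote over $O(\log\frac1\delta)$ queries finds it, except with probability $\delta/2$. Let $\chi(h)$ be its signs.

*Building the decoder.* We have $|M(h)|\ge1-2\epsilon>0$ on $H$, whereas $M(x,0)=M(0,z)=0$ for nonzero $x,z$. Thus $H$ is the graph of an injective linear map $\psi$ on a space $\hat G\supseteq G$. This map extends $\varphi$, and it preserves $[\cdot,\cdot]$ because $H$ is commutative. Choose $V$ with $V^\dagger P_xV=\chi(x,\psi(x))P_{\psi(x)}$ on a basis of $\hat G$.

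In the expansion $|U\rangle=\sum_e\alpha_e|P_eV\rangle$, a term gives the outcome $\chi$ exactly when $e$ commutes with $\hat G$. So $q(Y)\ge1-\epsilon$, where $Y\subseteq\mathbb P(D)$ is the space of strings that commute with $\hat G$.

The map $a\mapsto(Va)_D\bmod Y$ has a kernel $\hat N\subseteq N_U$. Fix a complement of $\hat N$ in $\mathbb P(A)$. Choose a linear $g$ that vanishes on $Y$ and satisfies $g((Va)_D)=a$ on this complement. In Lemma 1, $g(y)=a$ whenever $u\in Y$ and $a$ lies in the complement. This has probability at least $(1-\epsilon)/|N_U|$.

*Doped scramblers.* The space $G$ contains every $x\in\mathbb P(D)$ that commutes with all the axes, so $\dim G\ge2|D|-t$. A nonzero $a$ lies in $N_U$ exactly when $Ka$ commutes with a space of dimension $\dim G$ determined by $U'$. This has probability at most $2^{-\dim G}$. Hence $\mathbb E|N_U|\le1+2^{t-\Delta}$. ∎

## VI. Conclusions

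In the postselected protocol, a $T$ gate costs a Clifford decoder $\log\sec^2(\pi/8)$ bits. The stabilizer extent exponent thus sets a threshold for information retrieval, and a decoder that reaches it can be learned from the accessible output alone.

Several questions remain open. The converse concerns the protocol of Sec. IV B and requires $t<2|C|$. Without postselection, it places the optimal cost only between $0.415$ and $0.601$. The query bound of Theorem 1 holds for every doped scrambler, but its time bound is proved only for fully random ones. Finally, we do not know whether any cost below one bit per gate can be reached in polynomial time by reading only $D$.

## Appendix A: Subroutines

### 1. Row learning

**Lemma 2.** For a $t$-doped circuit and $x\in\mathbb P(D)$, the row of $x$ can be learned exactly, with probability at least $1-\delta$, using $\mathrm{poly}(n,2^t,\log\frac1\delta)$ queries and time.

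*Proof.* We may assume $x\ne0$. Let a bar denote the field automorphism $\sqrt2\mapsto-\sqrt2$. Both $M$ and $\bar M$ are orthogonal. By Eq. (8), the entries of $M$ lie in
$$\{\mu\in2^{-t/2}\mathbb Z[\sqrt2]:|\mu|\le1,\ |\bar\mu|\le1\}.$$
This set has $O(2^t)$ elements and contains zero. Distinct elements satisfy $|\mu-\nu|\,|\bar\mu-\bar\nu|\ge2^{-t}$, so they differ by at least $2^{-t-1}$.

For $z\neq0$, the entry $M(x,z)$ is the mean of $P_x$ on the input $(1+P_z)/2^n$. It can therefore be found exactly by estimating and rounding.

It remains to locate the nonzero entries. Send the two halves of $|P_v\rangle$ through two queries and measure $P_x\otimes P_x$. With $O=U^\dagger P_xU$, the mean is
$$f(v)=2^{-n}\operatorname{tr}(P_vOP_vO^T)=\sum_z\pm M(x,z)^2(-1)^{[v,z]},$$
where the signs come from $P_z^T=\pm P_z$. For a subspace $F$ with symplectic complement $F^\perp$, and a string $z_0$,
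$$\mathbb E_{v\in\mathbb P,\;v'\in F}\,f(v)f(v+v')(-1)^{[v',z_0]}=\sum_{z\in z_0+F^\perp}M(x,z)^4.$$
Four queries give an unbiased $\pm1$ estimator of this quantity, which is either zero or at least $2^{-4t-4}$. So we can decide whether any $z$ with a given prefix has $M(x,z)\ne0$.

Extend the prefixes one bit at a time. At most $2^t$ survive at each of the $2n$ lengths, and we abort if more appear to. Hoeffding's inequality and a union bound give the claim. ∎

### 2. Clifford rounding

**Lemma 3.** Given a description of a $t$-doped circuit $U$, each of the following can be computed in time $\mathrm{poly}(n,2^t)$:

(a) a Clifford operator $V$ with $q(0)\ge2^{-\gamma t}$;

(b) a Clifford operator $V$ and a set $Y\subseteq\mathbb P(D)$ with $q(Y)\ge1-\epsilon$ and $|Y|\le\min(2^t,2^L)$, where $L=\gamma_1t+2\sqrt{t\log(1/\epsilon)}$.

*Proof.* For a signed string $Q$ we have $e^{i\pi Q/8}=e^{-i\pi Q/8}e^{i\pi Q/4}$, and the last factor is Clifford. Work from left to right in Eq. (3), moving such factors to the right. For every $\sigma\in\{\pm1\}^t$ this gives
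$$U=e^{i\pi\sigma_1Q_1/8}\cdots e^{i\pi\sigma_tQ_t/8}\,V_\sigma,$$
where $V_\sigma$ is Clifford and the signed string $Q_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Hence
$$UV_\sigma^\dagger=\sum_{b\in\mathbb F_2^t}\omega_bW_b,\qquad\omega_b=\cos^{t-|b|}\tfrac\pi8\,\sin^{|b|}\tfrac\pi8,\qquad W_b=\prod_j(i\sigma_jQ_j)^{b_j}.$$

The $W_b$ are orthonormal on average over uniform $\sigma$:
$$\mathbb E_\sigma\,2^{-n}\operatorname{tr}(W_b^\dagger W_{b'})=\delta_{bb'}.$$
To see this, let $j$ be the last index at which $b$ and $b'$ differ. The later factors cancel in the trace. What remains is $\sigma_j$ times a function of the earlier signs.

Since $W_0=1$, we get $\mathbb E_\sigma\alpha_0=\cos^t\frac\pi8$. So some $\sigma$ has $q(0)\ge|\alpha_0|^2\ge2^{-\gamma t}$.

For (b), let $\mathcal B=\{b:\omega_b^2\ge2^{-L}\}$, which has at most $\min(2^t,2^L)$ elements. Let $Y$ consist of the restrictions to $D$ of the labels of $W_b$, for $b\in\mathcal B$. Then $1-q(Y)$ is at most the squared normalized Hilbert–Schmidt norm of $\sum_{b\notin\mathcal B}\omega_bW_b$. The mean of this squared norm is $\sum_{b\notin\mathcal B}\omega_b^2$.

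Under the distribution $\omega_b^2$, the variable $-\log\omega_b^2$ is a sum of $t$ independent terms with mean $\gamma_1$ and range $\log\cot^2\frac\pi8<2.6$. Hoeffding's inequality gives $\sum_{b\notin\mathcal B}\omega_b^2\le\epsilon$, so some $\sigma$ satisfies (b).

In both cases we find $\sigma$ by trying all $2^t$ choices, each with $2^t$ terms. ∎

## Appendix B: Proof of Theorem 1

We say that the algorithm succeeds if step 2 makes no error. Then $U''$ and $\tilde U$ conjugate every $P_x$, $x\in\mathbb P(D)$, in the same way. By Eq. (4), the pairs $(U'',\tilde V)$, $(\tilde U,\tilde V)$ and $(U_t,\tilde VK'^\dagger)$ have the same distribution $q$. The guarantees of Lemma 3 therefore hold for the true scrambler.

Write $U_t=U'K$ and $\tilde K=KK'$. The operator $\tilde K$ is uniform and independent of $(U',K)$, and the queries see only $U'\tilde K$. So $\tilde K$, the success event, $\tilde V$, $q$ and $Y$ are jointly independent of $K$. Condition on all of them.

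The output is $V=\tilde V\tilde K^\dagger K$, so $Va$ is a uniform nonzero string for each nonzero $a\in\mathbb P(A)$. For every $y\in\mathbb P(D)$,
$$\mathbb E\,\#\{a\ne0:(Va)_D=y\}\le\frac{(4^{|A|}-1)\,4^{|C|}}{4^n-1}\le2^{-\Delta}. \tag{B1}$$

For (a), use Lemma 3(a). Equations (5) and (B1) give
$$\mathbb E[1/\mathcal F_V]\le1+\frac{2^{-\Delta}}{q(0)}\le1+2^{\gamma t-\Delta}.$$
Jensen's inequality gives Eq. (2). By Lemma 1, $\Pr[y=0]\ge4^{-|A|}q(0)$.

For (b), use Lemma 3(b) and call the output $V'$. Let $g(y)$ be any $a'$ with $y+(V'a')_D\in Y$, or zero if there is none. It is found by solving one linear system for each element of $Y$. In Lemma 1, an error requires either $u\notin Y$, or $(V'a'')_D\in u+Y$ for some nonzero $a''$. By Eq. (B1), the total probability is at most $\epsilon+|Y|2^{-\Delta}$.

Finally, $\tilde U$ has the same axes as $U_t$. For a fully random circuit they are generic except with probability $t^44^{-|D_0|}\le\delta+t^44^{-|D|}$. If they are generic and step 2 succeeds, Theorem 4 shows that step 3 removes all $t$ rotations. The exhaustive search is then never used. ∎

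## Appendix C: Proof of Theorem 2

We state three lemmas, prove them, and then deduce the theorem.

Call a subspace $S\subseteq\mathbb P(D)\oplus\mathbb F_2^t$ *regular* if each of $x_0,\dots,x_t$ is injective on it. Call a path *blind* if $x_t(s)\in V_0\mathbb P(B)$. Every statement below has two versions:

- $m=2|D|$, with all paths that start in $\mathbb P(D)$;
- $m=\Delta$, with only the blind ones.

**Lemma 4.** With probability at least $1-2^{t-2|C|}-10\cdot2^{-t/7}$, the following hold in both versions.

(i) The axes are linearly independent modulo $\mathbb P(D)$.

(ii) Every regular $S$ of dimension $r\ge\sqrt t$ satisfies $\sum_j\dim\pi_j(S)\ge t-m+r-4\sqrt t$.

(iii) At most $2^{m-t/2}$ allowed paths have $x\ne0$ and weight at most $t/20$.

**Lemma 5.** Assume (ii). Let $S$ be regular, with $\dim S\le m+\kappa$ and $\kappa\ge0$. For $\theta\in[\frac12,1]$ and $\rho=(1+\theta)/2$,
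$$\sum_{s\in S\text{ allowed}}\theta^{w(s)}\le2^{\sqrt t}+2^{m+\kappa+4\sqrt t}\rho^t.$$

**Lemma 6.** Assume also (iii), and let $\theta\in\{\frac12,\frac1{\sqrt2}\}$. Then
$$\sum_{0\ne s\in S\text{ allowed}}\theta^{w(s)}\le2^{-\sqrt t}+2^{m+\kappa+43\sqrt t}\rho^t.$$

**Proof of Lemma 4.** We may take the axes uniform on all of $\mathbb P$, since (i) forces them to be nonzero. A union bound over linear combinations shows that (i) fails with probability at most $2^{t-2|C|}$.

We will use the fact that $V_0^{-1}$ maps a fixed $r$-dimensional space into $\mathbb P(B)$ with probability at most $4^{-|A|r}$. To prove it, reveal the images of a basis one at a time, and suppose those so far lie in $\mathbb P(B)$. By Witt's theorem, the next image is uniform on the affine space fixed by its commutation relations with them, with their span removed. This affine space is invariant under translation by $\mathbb P(A)$, so a fraction $4^{-|A|}$ of it lies in $\mathbb P(B)$. The removed points all lie in $\mathbb P(B)$, so removing them cannot raise that fraction.

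For (ii), consider the sum over regular spaces of dimension $r$,
$$Z_r=\sum_S\prod_{j=1}^t2^{-r(\dim\pi_j(S)-1)}.$$
Such a space is specified by $X=x_0(S)$ and by linear forms $b_1,\dots,b_t$ on $X$. There are at most $4\cdot2^{r(2|D|-r)}$ choices of $X$.

Fix $X$ and the first $j-1$ axes and forms, with $x_{j-1}$ injective. Then $c_j$ is a uniform linear form on $X$, and $\dim\pi_j(S)$ is the dimension of the span of $c_j$ and $b_j$. The numbers of pairs of forms whose span has dimension $0$, $1$ and $2$ are at most $1$, $3\cdot2^r$ and $4^r$. Averaging over $p_j$ and summing over $b_j$ thus gives a factor of at most
$$2^{-r}\big(2^r+3\cdot2^r+4^r2^{-r}\big)=5.$$
Including the factor $4^{-|A|r}$ in the blind version, we obtain $\mathbb EZ_r\le4\cdot5^t\,2^{r(m-r)}$ in both versions.

By Markov's inequality, $Z_r\le2^{r(m-r)+3t+r}$ for all $r\ge1$, except with probability $4(5/8)^t$. Each term of $Z_r$ then obeys the same bound, so
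$$\sum_j\dim\pi_j(S)\ge t-m+r-\frac{3t}r-1.$$
This implies (ii).

For (iii), an allowed path with $x\ne0$ never visits zero, because $x_{j-1}=p_j$ forces $c_j=b_j=0$. At each step it therefore has one continuation with $c_j=0$ or two with $c_j=1$, each case with probability $1/2$. The expected number of paths in (iii) is at most
$$2^m\sum_{w\le t/20}\binom tw2^{w-t}\le2^{m-0.66t},$$
since the binary entropy of $1/20$ is below $0.29$. So (iii) fails with probability at most $2^{-0.16t}$. Adding the failure probabilities of both versions proves the lemma. ∎

**Proof of Lemma 5.** Choose independent random subspaces $L_j\subseteq\mathbb F_2^2$. Each is the whole space with probability $2\theta-1$, the span of $(1,0)$ with probability $1-\theta$, and the span of $(1,1)$ with probability $1-\theta$. Put
$$S_j=\{s\in S:\pi_i(s)\in L_i\text{ for all }i\le j\}.$$
An allowed path of $S$ lies in $S_t$ with probability $\theta^{w(s)}$. It therefore suffices to bound $\mathbb E|S_t|$.

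Let $d_j=\dim\pi_j(S_{j-1})$. The vectors $(0,0),(1,0),(1,1),(0,1)$ lie in $L_j$ with probabilities $1,\theta,\theta,2\theta-1$. The conditional mean of $|S_j|/|S_{j-1}|$ is the average of these probabilities over $\pi_j(S_{j-1})$. It equals $1$ if $d_j=0$, is at most $\rho$ if $d_j=1$, and equals $\theta\le\rho^2$ if $d_j=2$. By induction on $j$,
$$\mathbb E\big[|S_t|\,\rho^{-\sum_jd_j}\big]\le2^k,\qquad k=\dim S. \tag{C1}$$

The map $\pi_j$ has the same kernel on $S_{j-1}$ as on $S_j$. Hence
$$d_j=\dim\pi_j(S_j)+\dim S_{j-1}-\dim S_j.$$
The space $S_t$ is regular and is contained in every $S_j$. If $\dim S_t\ge\sqrt t$, property (ii) gives
$$\sum_jd_j\ge\sum_j\dim\pi_j(S_t)+k-\dim S_t\ge t+k-m-4\sqrt t.$$
With Eq. (C1), this yields
$$\mathbb E|S_t|\le2^{\sqrt t}+2^m(2\rho)^{k-m}\rho^{\,t-4\sqrt t}.$$
The lemma follows from $k-m\le\kappa$ and $1\le2\rho\le2$. ∎

**Proof of Lemma 6.** Here $\rho\ge3/4$. If $t<6400$, then $2^{43\sqrt t}\rho^t\ge1$, and the claim follows from $|S|\le2^{m+\kappa}$.

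Otherwise, put $\theta'=2^{40/\sqrt t}\theta\le1$. Then $\rho'=(1+\theta')/2$ satisfies $\rho'^{\,t}\le2^{40\sqrt t}\rho^t$. A path of weight above $t/20$ has $\theta^{w}\le2^{-2\sqrt t}\theta'^{\,w}$. By Lemma 5 applied to $\theta'$, these paths contribute at most
$$2^{-\sqrt t}+2^{m+\kappa+42\sqrt t}\rho^t.$$
The remaining nonzero paths have $x\ne0$, by regularity. By (iii) they contribute at most $2^{m-t/2}\le2^m\rho^t$. ∎

**Proof of Theorem 2.** Assume the conclusions of Lemma 4, which do not involve any decoder. For a Clifford operator $V$, define the subspace
$$S=\{s\in\mathbb P(D)\oplus\mathbb F_2^t:\ x_t(s)=V_0V^{-1}x_0(s)\}.$$
It is regular. Indeed, if $x_j(s)=0$, then (i) gives $x_0(s)=0$. So $x_t(s)=0$, and (i) gives $s=0$. In particular, each $x$ starts at most one path in $S$, and $\dim S\le2|D|$.

By Eq. (4), $|\hat q(x)|=|M(x,V^{-1}x)|$. By Eq. (8), this equals $2^{-w(s)/2}$ if $x$ starts an allowed path $s\in S$, and it is zero otherwise.

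Let $\kappa$ be the dimension of the kernel of $a\mapsto(Va)_D$. Then $\dim X_V=\Delta+\kappa$, and the first expression in Eq. (5) gives $\mathcal F_V\le2^{-\kappa}$. The paths of $S$ that start in $X_V$ are blind, and they form a regular space of dimension at most $\Delta+\kappa$.

Apply both versions of Lemma 6 with $\theta=1/\sqrt2$, for which $\rho=\cos^2\frac\pi8=2^{-\gamma}$. Writing $\xi=2^{-\sqrt t}\le\frac14$ and $\zeta=2^{43\sqrt t-\gamma t}$, we get
$$\sum_{x\in\mathbb P(D)}\hat q(x)\le1+\xi+4^{|D|}\zeta,\qquad\sum_{x\in X_V}\hat q(x)\ge1-\xi-2^{\Delta+\kappa}\zeta.$$
If $2^{\Delta+\kappa}\zeta\ge\xi$, then $\mathcal F_V\le2^{-\kappa}\le2^\Delta\zeta/\xi$. Otherwise Eq. (5) gives
$$\mathcal F_V\le\frac{(1+\xi)4^{-|A|}+2^\Delta\zeta}{1-2\xi}\le(1+6\xi)4^{-|A|}+2^{\Delta+1}\zeta.$$
Both cases imply Eq. (6).

For Eq. (7), let $q_0=q-4^{-|D|}$. Lemma 1, the Cauchy–Schwarz inequality and Parseval's identity give
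$$\begin{aligned}\mathcal F_{V,g}-4^{-|A|}&=4^{-|A|}\sum_yq_0\big(y+(Vg(y))_D\big)\\&\le4^{-|A|}\Big(4^{|D|}\sum_{y,a}q_0\big(y+(Va)_D\big)^2\Big)^{1/2}=\Big(4^{-|A|}\sum_{x\ne0}\hat q(x)^2\Big)^{1/2}.\end{aligned}$$
Lemma 6 with $\theta=1/2$, for which $\rho=2^{-\gamma_2}$, bounds the last sum by $2^{-\sqrt t}+2^{2|D|-\gamma_2t+43\sqrt t}$. This gives Eq. (7). ∎

**Proof of Corollary 1.** The upper bounds follow from Eq. (6).

For the lower bounds, apply Lemma 3(a) to $U'$ and multiply the result on the right by $K$. As in Appendix B, this decoder has $\mathbb E[1/\mathcal F_V-1]\le2^{\gamma t-\Delta}$. By Markov's inequality, $1/\mathcal F_V\le1+2^{\gamma t-\Delta+\sqrt t}$ with probability at least $1-2^{-\sqrt t}$.

Also, replacing $V$ by $P_uV$ translates $q$ by $u$. We can thus make $q(0)$ the largest value of $q$, and Eq. (5) then gives $\max_V\mathcal F_V\ge4^{-|A|}$. ∎
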